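# A Solvable Limit of the Mean-Field Theory of Gauss-Rice Balanced Networks beyond the Poisson Approximation

Claude

*Autonomous unpublished manuscript*

**Balanced networks of Gauss-Rice neurons have a firing rate distribution of closed form. Its parameters have so far been fixed by treating the recurrent input as Poisson. We ask what they become when the input carries the correlations of the neurons' own threshold crossings. For one inhibitory population with identical thresholds and exponential synapses, we solve the mean-field equation in the limit where one time constant, $\tau_f$, is much shorter than the other, $\tau_s$. We prove that solutions with a monotone voltage autocorrelation exist, and we determine the asymptotics of all such solutions whose mean rate is not extremely small. At a fixed normalized distance to threshold, the maximum rate scales as $\tau_f^{-1/3}\tau_s^{-2/3}$ instead of $(\tau_f\tau_s)^{-1/2}$, the voltage has Hurst exponent $2/3$ between the two time scales, and the shape of the rate distribution follows from one scalar maximization. For a vanishing synaptic time constant at fixed mean rate, the voltage variance diverges and the rates become homogeneous. The Poisson approximation predicts a finite variance and diverging heterogeneity.**

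## I. Introduction

Cortical neurons of a single type fire at very different rates [1], and balanced networks generate such differences from random connectivity alone [2,3]. Schmidt, Hiemeyer and Wolf [4] obtained the resulting distribution in closed form. They used the Gauss-Rice neuron, which spikes at every upward threshold crossing and is never reset [5,6], and they closed the self-consistency equations by approximating the compound input spike train as Poisson. They also noted that for $\delta$-pulse synapses this makes the voltage an Ornstein-Uhlenbeck process, whose derivative has infinite variance.

This remark raises a question. A rough voltage crosses the threshold in bursts [7]. In a recurrent network the bursts are the input, and they change the roughness of the voltage. Which roughness reproduces itself, and which rate distribution comes with it?

It is known that a sum of independent spike trains retains their autocorrelation [8]. For integrate-and-fire networks, the corresponding self-consistency problem has been treated numerically or by approximation [9–11]. For generalized linear neurons it reduces to explicit equations that are iterated numerically [11], and for Poisson neurons with slow synapses it approaches the theory of random rate networks [12,13]. The correlations and Fano factors of level crossings are known for a *prescribed* Gaussian voltage [7,14–16]. We know of no earlier solution of the closed loop for level-crossing neurons.

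Here we solve it for one inhibitory population with widely separated synaptic and membrane time constants, within the class of monotone voltage autocorrelations. The functional form found in [4] survives, but its parameters obey different scaling laws. The limit is integrated with the mechanical analogy of Sompolinsky, Crisanti and Sommers [12]. The main work is to control a nonlinearity that is singular at zero lag, and to construct solutions that are both monotone and positive definite.

## II. Methods

### A. Network and neuron model

We use the one-population network of [4], with mean in-degree $1\ll K\ll N$, identical thresholds $\Psi_0$ and charge-normalized synapses:

$$\tau_M\dot V_i=-V_i+\sqrt K I^{\rm ext}-\frac{J}{\sqrt K}\sum_{j\in{\rm pre}(i)}\ \sum_{t_j^{(p)}<t}\frac{e^{-(t-t_j^{(p)})/\tau_I}}{\tau_I}.$$

The spike times $t_j^{(p)}$ are the upcrossings of $\Psi_0$ by $V_j$. Balance fixes the mean rate at $\bar\nu=I^{\rm ext}/J$.

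The postsynaptic potential is symmetric in $\tau_I$ and $\tau_M$, so fast and slow synapses can be treated together. Let $\tau_f$ be the smaller and $\tau_s$ the larger time constant. We measure time in units of $\tau_s$ and set

$$\varepsilon=\tau_f/\tau_s,\qquad \ell=\ln(1/\varepsilon).$$

The autocorrelation of the postsynaptic potential is $k=e_1*e_\varepsilon$, where $e_\tau(t)=e^{-|t|/\tau}/(2\tau)$.

### B. Membrane potential statistics

In mean-field theory [9,11], the voltage of a randomly chosen neuron is a stationary Gaussian process with mean $\bar I^0$ and covariance $\Delta_0\,r(t)$, where $r(0)=1$. This covariance includes both quenched and temporal fluctuations. We write

$$X=\frac{V-\bar I^0}{\sqrt{\Delta_0}},\qquad u=\frac{\Psi_0-\bar I^0}{\sqrt{\Delta_0}},\qquad \lambda=-r''(0),\qquad w=-r',\qquad y=\sqrt{1-r^2}.$$

The population-averaged second moment of a spike train is $\bar\nu(\delta_0+n)$. Here $\delta_0$ is the Dirac mass, and $n(t)$ is the firing rate at lag $t$ from a spike of the same neuron. Self-consistency requires

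$$r=B\,k*(\delta_0+n),\qquad B=J^2\bar\nu/\Delta_0 .\tag{1}$$

We take Eq. (1) as the model and do not derive it from the finite network.

### C. Spike train statistics

We use the Rice formulas [17, Ch. 3]. For a Gaussian process with $C^1$ paths and nondegenerate one- and two-point densities $p$, the first two factorial moment densities of the upcrossings of $u$ are

$$p_t(u)\,\mathbb E[\dot X_t^+\mid X_t=u]\qquad\text{and}\qquad p_{s,t}(u,u)\,\mathbb E[\dot X_s^+\dot X_t^+\mid X_s=X_t=u].$$

In our setting they give

$$\bar\nu=\frac{\sqrt\lambda}{2\pi}e^{-u^2/2},\qquad n(t)=\frac{\sqrt\lambda}{2\pi}\,g(r(t))\,\Xi(t),\tag{2}$$

$$g(r)=\frac{1}{\sqrt{1-r^2}}\exp\Big(-\frac{u^2}{2}\,\frac{1-r}{1+r}\Big),\qquad \Xi=\frac{2\pi}{\lambda}\,\mathbb E[Y_0^+Y_1^+].$$

The conditioned velocities $Y_0,Y_1$ are jointly Gaussian, with means $\pm m$, common variance $v_0$ and covariance $v_1$:

$$m=\frac{uw}{1+r},\qquad v_0=\lambda-\frac{w^2}{y^2},\qquad v_1=w'-\frac{rw^2}{y^2}.$$

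Since $Y_0^+Y_1^+\le[(Y_0+Y_1)^+]^2/4$,

$$\Xi\le \frac{\pi(v_0+v_1)}{2\lambda}\le\pi.\tag{3}$$

**Definition.** A *monotone state* is a pair $(r,u)$ that solves Eqs. (1) and (2) for some $B>0$, where $r$ is a $C^2$ correlation function with $\lambda>0$ that is non-increasing on $[0,\infty)$.

Selecting the monotone solution is customary in dynamic mean-field theory [12,13]. For any $J$ and $\Psi_0$, a monotone state determines $\bar\nu$, $\Delta_0$ and $\bar I^0$. By Eq. (1), $r''$ is Lipschitz, so $X$ has $C^1$ paths.

### D. Firing rate distributions

Let $r_\infty=\lim_{t\to\infty}r(t)$. Then $X=\sqrt{r_\infty}\,\zeta+\eta(t)$, where $\zeta$ is a quenched standard Gaussian variable and $\eta$ is an independent mixing process with covariance $r-r_\infty$. Applying the Rice formula at fixed $\zeta$ gives the distribution of [4],

$$\rho(\nu)=\frac{\gamma\,e^{-\delta^2/2}}{\nu^{\max}\sqrt{-\pi\ln\frac{\nu}{\nu^{\max}}}}\Big(\frac{\nu}{\nu^{\max}}\Big)^{\gamma^2-1}\cosh\Big(\gamma\delta\sqrt{-2\ln\tfrac{\nu}{\nu^{\max}}}\Big).\tag{4}$$

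Its parameters and its second moment $q$ are

$$\nu^{\max}=\frac1{2\pi}\sqrt{\frac{\lambda}{1-r_\infty}},\quad \gamma^2=\frac{1-r_\infty}{r_\infty},\quad \delta=\frac{u}{\sqrt{r_\infty}},\quad \frac{q}{\bar\nu^2}=\frac{e^{u^2r_\infty/(1+r_\infty)}}{\sqrt{1-r_\infty^2}}.\tag{5}$$

In [4], $\gamma$ is called the dark matter exponent. The density diverges at zero rate if $\gamma<1$ and vanishes there if $\gamma>1$.

### E. The Poisson approximation

The closure of [4] replaces $n(t)$ in Eq. (1) by the constant $q/\bar\nu$. This gives

$$\nu^{\max}=\frac{\varepsilon^{-1/2}}{2\pi},\qquad \sigma_V^2=\frac{J^2\bar\nu}{2(1+\varepsilon)},\qquad \gamma^2=\frac{\bar\nu}{2(1+\varepsilon)q}\le\frac1{2\bar\nu},\tag{6}$$

where $\sigma_V^2=\Delta_0(1-r_\infty)$ is the temporal voltage variance. Because $\bar\nu=\nu^{\max}\sqrt{1-r_\infty}\,e^{-u^2/2}$, its solutions behave as follows when $\varepsilon\to0$.

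- At fixed $u$, $\gamma\to0$. Otherwise $\bar\nu\to\infty$ along a subsequence with $\gamma$ bounded below, which contradicts Eq. (6).
- At fixed $\bar\nu$, $q\to\infty$. Along a subsequence with bounded $q$, Eq. (6) would keep $r_\infty$ away from $0$ and $1$. Equation (5) would then bound $u$, forcing $\bar\nu\to\infty$.

## III. Results

We now return to the full Eq. (1). The theorems are proved in the Appendices.

### A. Existence of self-consistent solutions

**Theorem 1.** *For all sufficiently small $\varepsilon$, a monotone state with $u>0$ exists for every mean rate in the range*

$$\varepsilon\le\bar\nu\le0.166\,\varepsilon^{-1/3}.$$

*No monotone state has $\bar\nu\ge0.185\,\varepsilon^{-1/3}$.*

The largest mean rate of a monotone state is therefore of order $\tau_f^{-1/3}\tau_s^{-2/3}$.

### B. Analytical form of the limiting rate distribution

Define

$$G(r)=\int_r^1g(s)\,ds=\int_0^{\arccos r}e^{-\frac{u^2}{2}\tan^2(\phi/2)}\,d\phi,\qquad a_*(u)=\max_{0\le r<1}\frac{1-r^2}{2G(r)}.\tag{7}$$

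By Lemma 5 below, the maximizer $r_*(u)$ is unique and decreases with $|u|$. At $u=0$ it equals $\cos\phi$, where $\tan\phi=2\phi$ and $0<\phi<\pi/2$. This gives $r_*(0)=0.3942\ldots$ and $a_*(0)=0.3623\ldots$.

The following theorems assume $|u|\le\ell$. For small $\varepsilon$ this holds whenever $\bar\nu\ge\varepsilon$, because $\lambda\le1/\varepsilon$ (Appendix 1) and hence $u^2\le3\ell$.

**Theorem 2.** *Consider any sequence of monotone states with $\varepsilon\to0$ and $|u|\le\ell$. Define $\vartheta$ by*

$$\bar\nu=\frac{\vartheta}{2\pi}\Big(\frac{\pi a_*(u)}{\varepsilon}\Big)^{1/3}e^{-u^2/2}.\tag{8}$$

*Then all limit points of $\vartheta$ lie in $[1,\,1.112]$, and $r_\infty\sim r_*(u)$. The rate distribution is Eq. (4) with*

$$\gamma^2\sim\frac{1-r_*}{r_*},\qquad \delta\sim\frac{u}{\sqrt{r_*}},\qquad \nu^{\max}\sim\frac{\vartheta\,(\pi a_*/\varepsilon)^{1/3}}{2\pi\sqrt{1-r_*}} .$$

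*In particular, $\liminf\gamma^2\ge1.536$.*

The limiting distribution of $\nu/\bar\nu$ thus depends on $u$ alone. Its density always vanishes at zero rate, whereas the Poisson approximation gives $\gamma\to0$ at the same $u$.

### C. Temporal statistics

The exponent $2/3$ can be anticipated by a heuristic argument. If voltage increments scale as $t^H$, then $n(t)\propto t^{-H}$. Equation (1) integrates $n$ twice, which suggests $2H=2-H$.

To state the result, suppose that $|u|\to u_0\in[0,\infty]$. For finite $u_0$, let $W(r)=2a_*G(r)-(1-r^2)$, with $a_*$, $G$ and $r_*$ evaluated at $u_0$. For $u_0=\infty$, let $W(r)=r^2$ and $r_*=0$. Define a profile $r_{\lim}$ and a correlation time $\tau_*$ by

$$|t|=\int_{r_{\lim}(t)}^1\frac{dr}{\sqrt{W(r)}},\qquad \tau_*=\int_{r_*}^1\frac{r-r_*}{\sqrt{W(r)}}\,dr .$$

Let $F=1+\int_{\mathbb R}(n-q/\bar\nu)\,dt$ be the Fano factor. It is the ratio of the population-averaged spike count variance to the mean count in long windows.

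**Theorem 3.** *Along any sequence of monotone states with $\varepsilon\to0$, $|u|\le\ell$ and $|u|\to u_0$, the following hold.*

*(a) $r\to r_{\lim}$ uniformly.*

*(b) For lags with $t/\varepsilon\to\infty$ and $(1+u^2)\,t\to0$,*

$$\mathbb E(X_t-X_0)^2\sim\Big(\frac{9a_*(u)}{2}\Big)^{2/3}t^{4/3},\qquad n(t)\sim\frac{\vartheta}{(36\pi^2\varepsilon\,t^2)^{1/3}}.$$

*(c) $F\sim\vartheta\,\tau_*\,\big(\pi^2a_*(u)^2\varepsilon\big)^{-1/3}$.*

By part (b), the rescaled voltage increments in this window converge in finite-dimensional distributions to fractional Brownian motion with $H=2/3$. In physical units the conditional rate is $\vartheta\,(36\pi^2\tau_f\,t^2)^{-1/3}$. Apart from the bounded factor $\vartheta$, it involves no network parameter other than $\tau_f$.

### D. The limit of $\delta$-pulse synapses

**Corollary.** *Fix $J$, $\bar\nu$ and $\tau_M=1$, and let $\tau_I=\varepsilon\to0$. Monotone states exist for small $\varepsilon$. Along any sequence of them, $r(t)\to e^{-|t|}$ and*

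$$F\sim\vartheta\Big(\frac{12}{\pi\varepsilon\ell}\Big)^{1/3},\qquad \sigma_V^2\sim\frac{J^2\bar\nu}{2}\,F\to\infty,\qquad \frac{q}{\bar\nu^2}-1\sim\frac{4\ell\bar\nu}{3F}\to0 .$$

The normalized voltage does approach an Ornstein-Uhlenbeck process. Its variance, however, exceeds the Poisson value by the diverging factor $F$, and the rate heterogeneity disappears.

## IV. Discussion

We have solved the mean-field theory of an inhibitory Gauss-Rice network for separated time constants, keeping the full spike train autocorrelation. The model remains tractable: the shape of the rate distribution reduces to Eq. (7), and the autocorrelation reduces to a quadrature. The Poisson approximation fails in this limit because a neuron without reset recrosses the threshold many times. The resulting bursts raise the temporal variance of the input relative to its quenched variance.

The results concern one population with identical thresholds, in the limit $K\to\infty$ followed by $\varepsilon\to0$. We have not proved uniqueness at fixed $\varepsilon$ or dynamical stability, and we make no claim about oscillating autocorrelations. The prefactor $\vartheta$ is determined only to within about 11%. Our error terms are small powers of $\varepsilon$, so the theorems do not quantify the accuracy of either theory at physiological ratios of time constants. Mixtures of receptor types and coupled excitatory and inhibitory populations remain open.

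## Appendices

Throughout, $\varepsilon$ is small and $|u|\le\ell$. The letters $c,C$ denote positive constants that do not depend on $\varepsilon$ or on the state.

### 1. Elementary bounds

The existence proof needs a slightly larger class of solutions. Consider

$$r=k*(B\delta_0+f),\qquad f=a\,\chi\,g(r)\,\Xi .\tag{A1}$$

A monotone state satisfies this with $\chi\equiv1$ and $a=B\sqrt\lambda/(2\pi)$. A *truncated state* is defined in the same way, but with $\chi(t)=(1-|t|/T)^+$ for some $T>0$, and with $0<a\le B\sqrt\lambda/(2\pi)$.

Set $Q=r-r''$ and $L=Q(0)=1+\lambda$. For both kinds of state, $Q=e_\varepsilon*(B\delta_0+f)$ and $r=e_1*Q$. Hence

$$|r'|\le r,\qquad 0\le Q(t)\le e^{|t-s|/\varepsilon}Q(s)\quad\text{for all }s,t.\tag{A2}$$

Any $C^2$ correlation function satisfying (A2) has the following properties. Since $|r''|\le\lambda$, we have $Q\le L$. Thus $w'=Q-r$ is Lipschitz with constant $L/\varepsilon+1$. Since $v_0\ge0$, we have $|y'|\le\sqrt\lambda$. From $1=(e_1*Q)(0)\ge L\varepsilon/(1+\varepsilon)$ we obtain $\lambda\le1/\varepsilon$. Finally, integrating $w'\ge Le^{-t/\varepsilon}-1$ twice and using $s-1+e^{-s}\ge s^2/(2+s)$ gives

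$$1-r(\varepsilon s)\ge\varepsilon^2s^2\Big(\frac{L}{2+s}-\frac12\Big),\qquad s\geq 0.\tag{A3}$$

For a state we also define

$$y_0=\varepsilon\sqrt\lambda\le\sqrt\varepsilon,\qquad P=Ly_0 .$$

Because $B\le2\varepsilon L$, we have $a\le P/\pi$. Multiplying $w'=Q-r$ by $w$ and integrating gives the energy identity

$$w^2+y^2=2\int_0^tQw\,ds.\tag{A4}$$

For $t>0$ we have $Q-\varepsilon^2Q''=f$. On an interval $\mathcal I=[t-\varepsilon d,t+\varepsilon d]\subset(0,\infty)$, the maximum principle with the barrier $\cosh((s-t)/\varepsilon)/\cosh d$ therefore yields

$$(1-\operatorname{sech}d)\min_{\mathcal I}f\le Q(t)\le\max_{\mathcal I}f+L\operatorname{sech}d.\tag{A5}$$

### 2. The quenched variance

The function

$$\frac{r\,g'(r)}{g(r)}=\frac{r^2}{1-r^2}+\frac{u^2r}{(1+r)^2}\tag{A6}$$

increases strictly on $[0,1)$. It equals $1$ at a point $r_c\le\min\{2^{-1/2},4/u^2\}$.

**Lemma 1.** *A monotone state satisfies $r_\infty=a\,g(r_\infty)$ and $a\,g'(r_\infty)\le1$. Hence $r_\infty\le r_c$.*

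The inequality is the counterpart of the local stability condition in [13]. Here it follows from positive definiteness.

*Proof.* Since $r$ converges and $r''$ is bounded and Lipschitz, $w$ and $w'$ tend to zero. Thus $\Xi\to1$, and (A1) gives the identity.

Let $x=r-r_\infty$ and $\mu=B\delta_0+f-r_\infty$, so that $x=k*\mu$. Let $\varphi$ be the density of $\eta(0)$, and let $u_\zeta=u-\sqrt{r_\infty}\,\zeta$. For real $\psi\in C_c^\infty$, put $N_\psi=\sum_p\psi(t^{(p)})$ and $\eta_\psi=\int\psi\eta$.

Tilting the law of $\eta$ by $e^{h\eta_\psi}$ shifts $\eta$ by $hb$, where $b=x*\psi$. By the Rice formula, the tilted mean of $N_\psi$ at fixed $\zeta$ is

$$\int\psi\,\varphi(u_\zeta-hb)\,\mathbb E(\dot\eta+hb')^+\,dt .$$

Differentiate at $h=0$. We have $\int\psi b=\mathbb E\eta_\psi^2$, and $\int\psi b'=0$ because $x'$ is odd. Therefore

$$\mathbb E[N_\psi\eta_\psi\mid\zeta]=-\sqrt{\lambda/2\pi}\;\varphi'(u_\zeta)\,\mathbb E\eta_\psi^2 .$$

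By Cauchy-Schwarz, $\operatorname{Var}(N_\psi\mid\zeta)\ge\frac{\lambda}{2\pi}\varphi'(u_\zeta)^2\,\mathbb E\eta_\psi^2$.

The standard bivariate normal density with correlation $r$ satisfies $\partial_1\partial_2p=\partial_rp$. Hence $\mathbb E\varphi'(u_\zeta)^2=e^{-u^2/2}g'(r_\infty)/(2\pi)$. By Eq. (5), $Bq/\bar\nu=r_\infty$, so the conditional variance averages to $(\bar\nu/B)\int\psi\,(\mu*\psi)$. With $S$ the spectral measure of $x$, we obtain

$$\int|\hat\psi|^2\big[(1+\omega^2)(1+\varepsilon^2\omega^2)-a\,g'(r_\infty)\big]\,dS(\omega)\ge0 .$$

By density this extends to Schwartz functions. Choose a nonzero $\psi\ge0$ with $\hat\psi$ supported in $[-\omega_0,\omega_0]$. Since $x\ge0$ and $x(0)>0$, we have $\int|\hat\psi|^2dS>0$. Letting $\omega_0\to0$ proves the inequality. ∎

### 3. Separation of time scales

**Lemma 2.** *Monotone and truncated states satisfy $\lambda\ge c\,\varepsilon^{-2/3}$ and, for $t>0$,*

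$$Q\le\frac{4P}{y},\qquad w^2\le4\pi Py,\qquad \frac1\lambda\le Cy_0,\qquad \frac{|w'|}{\lambda}+\frac{w^2}{\lambda y^2}\le C\,\frac{y_0}{y}.$$

*For fixed $R\ge1$ and small $\varepsilon$, $y$ first reaches $Ry_0$ at a time $t_R\le(R^2+3)\varepsilon$, and $Q>1$ on $[0,t_R]$.*

*Proof.* Use (A5) with $d=y(t)/(2y_0)$. On $\mathcal I$ we have $y\ge y(t)/2$, so $f\le2P/y(t)$ by Eq. (3). Also $L\operatorname{sech}d\le L/d=2P/y(t)$. This proves $Q\le4P/y$.

Now (A4) gives $w^2+y^2\le8P\arccos r\le4\pi Py$. We have $y(\infty)\ge2^{-1/2}$, by Lemma 1 for monotone states and because $r_\infty=0$ for truncated states. Hence $P\ge1/18$, which gives $\lambda\ge c\,\varepsilon^{-2/3}$. The remaining displayed bounds follow from $P/\lambda\le2y_0$ and $|w'|\le Q+1$.

For the last claim, use $y^2\ge1-r$ and (A3) at $s=R^2+3$, together with $Q\ge Le^{-t/\varepsilon}$ and $L\to\infty$. ∎

We can write $\Xi=\mathcal E(\xi_1,\xi_2,\xi_3)$ with

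$$\xi_1=\frac{u^2w^2}{\lambda(1+r)^2},\qquad \xi_2=\frac{w^2}{\lambda y^2},\qquad \xi_3=\frac{w'}{\lambda}-r\xi_2 .\tag{A7}$$

The expectation $\mathbb E[Y_0^+Y_1^+]$ is even in $m$, and it is smooth in its parameters when the covariance is nondegenerate. Thus $\mathcal E$ is $C^1$ near the origin, with $\mathcal E(0)=1$. By Lemma 2, $\xi_2+|\xi_3|\le Cy_0/y$ and $\xi_1\le C\ell^2y_0\le C\sqrt{y_0}$. Together with Eq. (3), this gives

$$|\Xi-1|\le C\sqrt{y_0/y}.\tag{A8}$$

**Lemma 3.** *Suppose a $C^2$ correlation function satisfies (A2), has $\lambda\ge3$, and is non-increasing on $[0,T]$. Then $n\le2/\varepsilon$ on $(0,T]$. For monotone states, as $\varepsilon\to0$,*

$$1\le\frac{P}{\pi a}\le1.374+o(1).$$

*Proof.* Let $D=1-r$ and $t=\varepsilon s$. Since $(w-2D/t)^2\ge0$,

$$v_0+v_1=\lambda+w'-\frac{w^2}{D}\le\lambda+w'-\frac{4w}{t}+\frac{4D}{t^2}=\int_0^tw''(z)\Big(\frac{2z^2}{t^2}-1\Big)dz .$$

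We have $\int_0^1|2z^2-1|\,dz=(2\sqrt2-1)/3<0.61$. Hence

$$v_0+v_1\le\min\{0.61\,s(L+\varepsilon),\,2\lambda\}\le2L\min\{s,1\}.$$

By (A3) and monotonicity, $y\ge\varepsilon\sqrt{L/5}\,\min\{s,1\}$. Equation (3) gives $n\le(v_0+v_1)/(4\sqrt\lambda\,y)$, and the first claim follows.

For monotone states and fixed $s$, we have $L\to\infty$ and $r(\varepsilon s)\to1$. Using $y^2=(1+r)D$ and (A3), the same estimate gives

$$\limsup\ \varepsilon\,n(\varepsilon s)\le0.1525\sqrt{1+s/2}.$$

Evaluating $Q$ at zero gives

$$\frac{P}{\pi a}=\frac{2\varepsilon L}{B}=1+2\int_0^\infty e^{-s}\,\varepsilon\,n(\varepsilon s)\,ds .$$

By the reverse Fatou lemma and Jensen's inequality, the upper limit is at most $1+0.305\sqrt{3/2}<1.374$. ∎

**Lemma 4.** *Monotone states satisfy $|Q-a\,g(r)|\le C\,a\,g(r)\sqrt{y_0/y}$ for $t>0$, and*

$$w^2=2a\,G(r)-y^2+O\big(a\sqrt{y_0y}\big).\tag{A9}$$

*Proof.* Put $R=y(t)/y_0$, and note that $g\ge e^{-u^2y^2/2}/y$. For $R\le4$, the first claim follows from $Q\le4P/y\le Ca/y$.

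For $R>4$, use (A5) with $d=\sqrt R$. On $\mathcal I$, the relative change of $y$ is at most $R^{-1/2}$. Since $|w|\le1$, the exponent in $g$ changes by at most

$$u^2\varepsilon\sqrt R\le u^2\lambda^{-1/2}R^{-1/2}\le R^{-1/2}.$$

With (A8), this shows that $f=a\,g(r(t))\,(1+O(R^{-1/2}))$ on $\mathcal I$.

Moreover, $L\le Ca/y_0$ and $u^2y^2\le\ell^2\sqrt{y_0R}\le\sqrt R$. Therefore

$$L\operatorname{sech}d\le C\,a\,g\,R\,e^{-\sqrt R/2}\le C\,a\,g\,R^{-1/2}.$$

This proves the first claim. To obtain (A9), insert it into (A4) and use $\int_r^1(1-s^2)^{-3/4}ds\le C\sqrt y$. ∎

### 4. The limiting rate distribution

**Lemma 5.** *The maximizer $r_*$ in Eq. (7) is unique and lies in $(0,r_c)$. It satisfies $r_*=a_*g(r_*)$ and $a_*g'(r_*)<1$. Both $r_*$ and $a_*e^{-u^2/2}$ are continuous and decreasing in $|u|$. As $|u|\to\infty$, $a_*\sim|u|/\sqrt{8\pi}$.*

*Proof.* The derivative of $(1-r^2)/(2G)$ has the sign of

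$$\Gamma(r)=\frac{(1-r^2)g}{2r}-G,\qquad\text{where}\qquad \Gamma'=\frac{(1-r^2)g}{2r^2}\Big(\frac{rg'}{g}-1\Big).$$

Thus $\Gamma$ decreases from $+\infty$ on $(0,r_c)$ and increases to $0$ on $(r_c,1)$. It has a single zero $r_*<r_c$, which is simple. This gives the first two statements and continuity.

At fixed $r$, both $G/g$ and $e^{u^2/2}G$ increase with $u^2$, which gives the monotonicity. Finally, $|u|\,G(r)\to\sqrt{2\pi}$ uniformly on compact subsets of $[0,1)$, and $r_*\le4/u^2$. ∎

In particular, $a_*\asymp1+|u|$. Equation (7) also gives

$$G(r)\ge c\min\{y,\,(1+|u|)^{-1}\}.\tag{A10}$$

*Proof of Theorem 2.* It suffices to treat subsequences with $|u|\to u_0\in[0,\infty]$. Let $t\to\infty$ in (A9). With (A10) and Lemma 1, we obtain

$$a\sim\frac{1-r_\infty^2}{2G(r_\infty)},\qquad r_\infty=a\,g(r_\infty),\qquad r_\infty\le r_c .$$

If $u_0<\infty$, these relations keep $r_\infty$ in a compact subset of $(0,1)$, and every limit point is a zero of $\Gamma$. Hence $r_\infty\sim r_*$ and $a\sim a_*$.

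If $u_0=\infty$, then $r_\infty\le4/u^2$, so $a\sim|u|/\sqrt{8\pi}\sim a_*$. Write $g(r)=e^{-u^2/2}e^{u^2r/(1+r)}/\sqrt{1-r^2}$. The identity $r_\infty=a\,g(r_\infty)$ first gives $r_\infty\le C|u|e^{-u^2/2}$, and then $r_\infty\sim a\,e^{-u^2/2}$. The same argument gives $r_*\sim a_*e^{-u^2/2}$.

In both cases $\vartheta^3=\varepsilon\lambda^{3/2}/(\pi a_*)\sim P/(\pi a)$. Lemma 3 and $1.374<1.112^3$ give the bounds on $\vartheta$. The remaining statements follow from Eq. (5) and $r_*(u)\le r_*(0)$. ∎

### 5. Temporal statistics

*Proof of Theorem 3(a).* We first show that $r$ does not linger near $1$. Fix a large $R$. For $y\ge Ry_0$ we have $\sqrt{y_0y}\le\min\{y/\sqrt R,\,\varepsilon^{1/4}\}$. By (A10), the error term in (A9) is then at most $aG$.

Since $a\ge c(1+|u|)$, it follows that $w^2\ge aG-y^2\ge cy-y^2$. Hence

$$(y^{3/2})'=\tfrac32\,r\,w\,y^{-1/2}\ge c$$

as long as $t\ge t_R$ and $y$ is below a small constant. The time needed to reach a small value $y$ is therefore at most $t_R+Cy^{3/2}$.

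By (A9), $w^2-W(r)\to0$ uniformly while $r$ lies in a compact subset of $(r_*,1)$, and $W$ is positive there. Thus the time at which $r$ reaches a level $z\in(r_*,1)$ converges to $\int_z^1W^{-1/2}$. This integral diverges as $z\downarrow r_*$, because $W(r_*)=W'(r_*)=0$. Pointwise convergence follows. It is uniform because $r$ is monotone and $r_\infty\to r_*$. ∎

*Proof of Theorem 3(b).* By Lemmas 2 and 3, $(y^{3/2})'\le C\sqrt a$. Hence $y(t)^3\le Cat^2$, and so $(1+|u|)\,y(t)\to0$. Therefore $G(r)\sim y$ uniformly on $(0,t]$.

For fixed large $R$, (A9) now gives

$$(y^{3/2})'=\tfrac32\sqrt{2a}\,\big(1+o(1)+O(R^{-1/2})\big)\qquad\text{on }[t_R,t].$$

The interval $[0,t_R]$ contributes $O(\sqrt a\,t_R)=o(\sqrt a\,t)$. Letting $R\to\infty$ after $\varepsilon\to0$, we find $y^3\sim\frac92at^2$. Since $\mathbb E(X_t-X_0)^2=2(1-r)\sim y^2$, the first formula follows.

Also $y/y_0\to\infty$, so (A8) gives $n\sim\sqrt\lambda/(2\pi y)$. Inserting $\sqrt\lambda=\vartheta(\pi a_*/\varepsilon)^{1/3}$ proves the second formula. ∎

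*Proof of Theorem 3(c).* Take $x$ and $\mu$ as in Lemma 1. Once $\mu$ is known to be finite, we have $BF=\mu(\mathbb R)=\int x$. We need a uniform bound on the tails. Constants may now depend on $u_0$.

There are $\kappa\in(0,1)$ and $r_2\in(r_*,1)$ such that eventually $ag'\le(1-\kappa)^3$ on $[r_\infty,r_2]$. For finite $u_0$ this follows from Lemma 5. For $u_0=\infty$ take $r_2=1/2$, since then $ag'\le C|u|^3e^{-u^2/6}$.

By part (a), there is a fixed $t_2$ such that eventually $r\le r_2$ for $|t|\ge t_2$. In this region, (A7) and $w^2\le|w|$ give

$$|f-r_\infty|\le(1-\kappa)^3x+C\ell^3\lambda^{-1}(|x'|+|x''|).$$

Now $x=k*\mu$, $|k'|\le k$ and $k''=k-e_\varepsilon$. Hence $|\mu|\le\tilde k*|\mu|$ on $\{|t|\ge t_2\}$, where

$$\tilde k=(1-\kappa)^3k+o(1)(k+e_\varepsilon),\qquad \int\tilde k\,e^{\kappa|t|}dt\le1-\kappa/2 .$$

From $r(0)=1$ we also have $|\mu|([-t_2,t_2])\le1/k(t_2)+2t_2\le C$.

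The integrable weights $\Omega_j(t)=\exp(\kappa\min\{|t|,2j-|t|\})$ satisfy $\Omega_j(t)\le e^{\kappa|t-s|}\Omega_j(s)$. Consequently

$$\int\Omega_j\,d|\mu|\le C+(1-\kappa/2)\int\Omega_j\,d|\mu| .$$

The integrals are finite because $f$ is bounded. Letting $j\to\infty$ gives $\int e^{\kappa|t|}d|\mu|\le C$, and hence $\int e^{\kappa|t|}x\,dt\le C$.

With part (a), this yields $\int x\to2\tau_*$. Thus $F\sim2\tau_*/B=\tau_*\sqrt\lambda/(\pi a)$, which is the claim. ∎

*Proof of the Corollary.* Existence is Theorem 1. Since $c\le a_*\le C\ell$, Eq. (8) gives $u^2\sim2\ell/3$. Thus $u_0=\infty$, $r_{\lim}=e^{-|t|}$, $\tau_*=1$ and $\pi^2a_*^2\sim\pi\ell/12$.

Theorem 3(c) now gives $F$, and $B\sim2/F$. The other two formulas follow from $\sigma_V^2=(1-r_\infty)J^2\bar\nu/B$, from $r_\infty\sim ae^{-u^2/2}=B\bar\nu$, and from Eq. (5). ∎

### 6. Existence

The construction deforms the Poisson-driven autocorrelation into a solution of the truncated equation. The next lemma shows that monotonicity cannot be lost along the way.

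**Lemma 6.** *If $1/\ell\le|u|\le\ell$ and $\varepsilon$ is small, independently of $T$, then every truncated state has $w>0$ on $(0,\infty)$.*

*Proof.* For $t\ge T$ the claim follows from (A1), since $k'<0$ on $(0,\infty)$.

Let $Z=-Q'=w-w''$. Then $Z(T)=Q(T)/\varepsilon>0$. Fix a large absolute constant $R$. For $t\ge t_R$, the arguments (A7) are close to the origin, so $\Xi\ge1/2$ and $\Xi$ is $C^1$. Differentiating (A7) and using Lemma 2 gives

$$\xi_1'=O\Big(\frac{u^2wy_0}{y}\Big),\qquad \xi_2'=O\Big(\frac{wy_0}{y^3}\Big),\qquad \xi_3'=-\frac Z\lambda+O\Big(\frac{wy_0}{y^3}\Big).$$

Hence, for $t_R<t<T$,

$$-f'=\frac{a\,g\,\Xi}{T}+fw\Big[\frac r{y^2}+\frac{u^2}{(1+r)^2}+O\Big(\frac{y_0}{y}\big(y^{-2}+u^2\big)\Big)\Big]+\beta Z .$$

Here $\beta=a\chi g\,\partial_3\mathcal E/\lambda$, so $|\beta|\le Cy_0/y\le1/2$.

The bracket is positive. For large $R$, the error proportional to $u^2$ is at most $u^2/8$. If $r\ge1/2$, the other error is less than $r/y^2$. If $r<1/2$, it is $O(\sqrt\varepsilon)$, which is less than $u^2/8$.

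Since $Z-\varepsilon^2Z''=-f'$ and $w\ge0$, we conclude that

$$(1-\beta)Z-\varepsilon^2Z''>0\qquad\text{on }(t_R,T).\tag{A11}$$

Suppose that $w(t_*)=0$ for some $t_*\in(0,T)$. This is a minimum of $w$, so $w'(t_*)=0$ and $w''(t_*)\ge0$. Hence $Q(t_*)=r(t_*)\le1$ and $Z(t_*)\le0$.

Because $Q>1$ on $[0,t_R]$, we have $t_*>t_R$, and $Z(t_1)>0$ for some $t_1\in(t_R,t_*)$. Then $Z$ has a non-positive interior minimum on $[t_1,T]$. This contradicts (A11). ∎

We use the Leray-Schauder alternative [18] in the following form. Let $\mathcal C$ be a compact convex subset of a Banach space, let $U\subset\mathcal C$ be relatively open, and let $r_P\in U$. If $\Phi:\overline U\to\mathcal C$ is continuous, then either $\Phi$ has a fixed point, or $r=h\Phi(r)+(1-h)r_P$ for some $r\in\overline U\setminus U$ and $h\in(0,1)$.

*Proof of Theorem 1.* Fix $\bar\nu$ in the stated range. Let the level $u>0$ depend on $\lambda$ through

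$$u^2=\max\Big\{\ell^{-2},\ \ln\frac{\lambda}{(2\pi\bar\nu)^2}\Big\}.\tag{A12}$$

For $\lambda\le1/\varepsilon$ this gives $1/\ell\le u\le\ell$.

*The map.* Fix $T>0$. Let $\mathcal C\subset C^2[0,T]$ consist of the restrictions of those $C^2$ correlation functions on $\mathbb R$ that satisfy (A2). This set is convex. It is compact by Appendix 1 and the Arzelà-Ascoli theorem. Put

$$U=\{r\in\mathcal C:\ \lambda>3,\ \ r'<0\text{ on }(0,T]\}.$$

This set is relatively open, because $r\mapsto r'(t)/t$ is continuous from $\mathcal C$ to $C[0,T]$. It contains $r_P=k/k(0)$, for which $\lambda=1/\varepsilon$.

For $r\in\overline U$, compute $n$ from Eqs. (2) and (A12). Let $\Phi(r)$ be $k*(\delta_0+\chi n)$, divided by its value at zero. This function satisfies (A2). It is positive definite, because the Fourier transform of $\delta_0+\chi n$ is a positive multiple of the mean periodogram

$$\mathbb E\,\Big|\sum_{0\le t^{(p)}\le T}e^{i\omega t^{(p)}}\Big|^2 .$$

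So $\Phi$ maps into $\mathcal C$. It is continuous by Lemma 3 and dominated convergence.

*A fixed point.* Suppose that $r\in\overline U$ satisfies $r=h\Phi(r)+(1-h)r_P$ with $0<h\le1$. The right-hand side extends $r$ to a correlation function on $\mathbb R$ that decreases beyond $T$. This extension is a truncated state. Lemmas 2 and 6 show that $r\in U$. The second alternative is therefore excluded, and $\Phi$ has a fixed point $r_T$.

*Removing the truncation.* As $T\to\infty$, a subsequence of $r_T$ converges in $C^2$ on compact sets. The limit is a correlation function that is non-increasing on $[0,\infty)$ and has $\lambda\ge3$. The conditional rates converge pointwise and are bounded by $2/\varepsilon$. By dominated convergence, the limit is a monotone state that satisfies (A12).

*The rate.* If the second entry in (A12) were strictly smaller than the first, this state would have $u=1/\ell$ and a mean rate below $\bar\nu\le0.166\,\varepsilon^{-1/3}$. For small $\varepsilon$ this contradicts Theorem 2, because

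$$\frac{(\pi a_*(0))^{1/3}}{2\pi}=0.16617\ldots$$

Hence the state has mean rate $\bar\nu$.

Conversely, a monotone state with $\bar\nu\ge0.185\,\varepsilon^{-1/3}$ would have $|u|\le\ell$. Theorem 2 and the monotonicity of $a_*e^{-u^2/2}$ would then give

$$\bar\nu\,\varepsilon^{1/3}\le1.112\times0.16618+o(1)<0.185,$$

which is a contradiction. ∎
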